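\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\noindent\textbf{Proof.}}{\hfill$\blacksquare$\par\medskip}

\newcommand{\A}{\mathbf{A}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xs}{\mathbf{x}^{\star}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}

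\title{The Iteration Complexity of Scaled Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scaled coordinate descent minimizes a positive definite quadratic over the plane through the origin that contains the iterate and one coordinate axis. Its known global guarantee, of order $\tr(\A)\lambda_1^{-1}\ln(1/\epsilon)$ iterations, is essentially that of ordinary coordinate descent. We replace it with $\tr(\A)\bigl(c+\mu^{-1}\ln(2\mu/(\lambda_1\epsilon))\bigr)$, where $\mu$ lies between the two smallest eigenvalues $\lambda_1,\lambda_2$ and $c\leq1/\lambda_1$ is an explicit delay. For a Gaussian right-hand side, the dependence on $\lambda_1$ becomes logarithmic. The bound holds for greedy selection, for uniform sampling when the diagonal is normalized, and for adaptive sampling after a small correction that we show cannot be omitted. For uniform sampling, we prove a matching high-accuracy lower bound on every nondegenerate instance. We also treat cyclic and block selection. Finally, for convex problems that include the lasso and nonnegative least squares, we show that scaling replaces the squared radius in the classical bound by an area. For every right-hand side, this gives $O(n/\sqrt{\lambda_1\lambda_2\epsilon})$ iterations on a normalized quadratic in $n$ variables.
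\end{abstract}

\section{Introduction}

Coordinate Descent (CD) is a standard tool for large optimization problems because one iteration reads only a small part of the data~\cite{Wright}. It is slow, however, when the objective has a long and flat valley that is not parallel to a coordinate axis. Rescaling the whole iterate after each update is a cheap remedy that has been reported to work well on ill-conditioned problems~\cite{Rusu,ZHG}. The existing theory explains little of this gain.

Let $\A\in\R^{n\times n}$, $n\geq3$, be symmetric with eigenvalues $0<\lambda_1\leq\dots\leq\lambda_n$, and let $\bb\neq\mathbf{0}$. The problem is
\begin{equation}
 \underset{\x\in\R^n}{\operatorname{minimize}}\ f(\x)=\frac12\x^T\A\x-\bb^T\x,
 \label{eq:problem}
\end{equation}
with solution $\xs=\A^{-1}\bb$. Scaled Coordinate Descent (SCD) picks an index $i$ and sets
\begin{equation}
 \x^{(k+1)}=\operatorname{arg\,min}\bigl\{f(\z):\ \z=\beta\x^{(k)}+\alpha\e_i,\ \alpha,\beta\in\R\bigr\}.
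 \label{eq:scd}
\end{equation}

Ordinary CD fixes $\beta=1$. With probabilities proportional to $A_{ii}$, it contracts the expected objective gap by $1-\lambda_1/\tr(\A)$ per step~\cite{LL}. Extensions to convex and composite objectives appear in~\cite{Nesterov,RT,LX}. For a unit diagonal, Lu and Xiao~\cite{LX} obtain the factor $1-2\lambda_1/(n(1+\lambda_1))$, and momentum reduces the iteration count to $O(n\lambda_1^{-1/2}\ln(1/\epsilon))$~\cite{AZQRY,NS}. All these counts grow polynomially in $1/\lambda_1$.

Larger search spaces can remove part of the spectrum from the rate. Volume sampling~\cite{RK} and subspace constraints~\cite{LR} do so for the largest eigenvalues. Small eigenvalues can be deflated when a suitable subspace is supplied to the solver~\cite{Nicolaides,KL}. The conjugate gradient method pays only logarithmically for an isolated small eigenvalue~\cite{AL}, but it uses full matrix-vector products.

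The closest works analyze the update \eqref{eq:scd} itself. Zverovich, Hutchings and Gauthier~\cite{ZHG} derive it as a line search on a scale-invariant objective. For greedy rules they prove the rate $\lambda_1/(n\max_iA_{ii})$, which is asymptotically multiplied by $\min_i(1-b_i^2/(A_{ii}\bb^T\xs))^{-1}$. Rusu~\cite{Rusu} introduces an adaptive sampling rule, for which the main result of that paper is the contraction factor
\begin{equation}
 1-\frac{\lambda_1}{\tr(\A)-\lambda_1}.
 \label{eq:old}
\end{equation}
The same paper proves convergence, without a rate, for cyclic rules, and shows that scaled block updates retain the rate of ordinary ones. Separating length from direction is also the mechanism of batch normalization~\cite{Kohler}. In that setting, Cai, Li and Shen~\cite{CLS} found that the \emph{local} rate of gradient descent on least squares is governed by the deflated matrix $\A-\bb\bb^T/\bb^T\xs$. Our rate $\mu$ is the smallest positive eigenvalue of their matrix.

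In this paper, we determine the \emph{global} complexity of SCD. Let
\begin{equation}
 R=\norm{\xs},\quad \uu=\frac{\xs}{R},\quad \PP=\I-\uu\uu^T,\quad
 \frac1\mu=\norm{\PP\A^{-1}\PP},\quad c=\norm{\PP\A^{-1}\uu},
 \label{eq:parameters}
\end{equation}
where unmarked norms are Euclidean or spectral. Our main result, Proposition~\ref{prop:main}, replaces $\lambda_1$ by $\mu$ in the numerator of \eqref{eq:old}, from every starting point, at the price of a delay of order $c\tr(\A)$ and a logarithmic term. The ratio $\mu/\lambda_1$ can be as large as $\lambda_2/\lambda_1$. Proposition~\ref{prop:exact} shows that both parameters are necessary. For a unit diagonal and uniform sampling, on every instance satisfying a nondegeneracy condition, the number of iterations needed from the worst start at high accuracy is
\[
 \Theta\Bigl(n\,\norm{\PP\A^{-1}\uu}+n\,\norm{\PP\A^{-1}\PP}\ln\frac1\epsilon\Bigr),
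\]
with absolute constants. In comparison, \eqref{eq:old} gives $O(n\norm{\A^{-1}}\ln(1/\epsilon))$. We then extend the analysis to blocks, and to constrained and nonquadratic problems.

\section{Scaled coordinate descent and its parameters}

We first recall the update formulas and interpret the quantities in \eqref{eq:parameters}. All results concern exact arithmetic.

\subsection{Preliminaries on the scaled update}

Write $\rr=\A\x-\bb$ and measure the error by
\[
 \Delta(\x)=2\bigl(f(\x)-f(\xs)\bigr)=\norm{\x-\xs}_\A^2=\rr^T\A^{-1}\rr,
 \qquad \Delta_k=\Delta(\x^{(k)}).
\]
Let $\omega^\star=\bb^T\xs=\Delta(\mathbf{0})$. A point is \emph{optimally scaled} if $\x^T\rr=0$, in which case $\omega:=\x^T\A\x=\bb^T\x=\omega^\star-\Delta(\x)$. We start SCD at a nonzero optimally scaled point, and \eqref{eq:scd} preserves both properties. Put
\[
 \eta_i=(\A\x)_i,\qquad \gamma_i(\x)=\frac{\eta_i^2}{A_{ii}\,\x^T\A\x},\qquad q_i=A_{ii}(1-\gamma_i(\x)).
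\]
The vector $\e_i-(\eta_i/\omega)\x$ is $\A$-orthogonal to $\x$ and has squared $\A$-norm $q_i$. The update $\x\mapsto\x^+$ is the exact line search along it, so, as in~\cite{Rusu,ZHG},
\begin{equation}
 \alpha=-\frac{r_i}{q_i},\quad \beta=1-\frac{\alpha\eta_i}{\omega},\quad
 \Delta(\x)-\Delta(\x^+)=\norm{\x^+-\x}_\A^2=\frac{r_i^2}{q_i}=\alpha^2q_i.
 \label{eq:step}
\end{equation}
If $q_i=0$, then $\x$ is a multiple of $\e_i$, $r_i=0$, and the iterate does not move. The sum $T=\sum_iq_i=\tr(\A)-\norm{\A\x}^2/\omega$ satisfies
\begin{equation}
 (n-2)\lambda_2\leq\tr(\A)-\lambda_n\leq T\leq\tr(\A)-\lambda_1.
 \label{eq:T}
\end{equation}

\subsection{The rate and the delay}

Let $\vv$ be a unit eigenvector for $\lambda_1$ with $\vv^T\xs\geq0$. Let $\theta\in[0,\pi/2]$ be its Euclidean angle with $\xs$, and let $\y=\xs-(\vv^T\xs)\vv$.

\begin{proposition}[Geometric meaning of the parameters]\label{prop:geometry}
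The number $\mu$ is the smallest positive eigenvalue of $\A_\star=\A-\bb\bb^T/\omega^\star$, and
\begin{equation}
 \max\Bigl\{\frac{\sin^2\theta}{\lambda_1},\frac1{\lambda_2}\Bigr\}\leq\frac1\mu\leq\frac{\sin^2\theta}{\lambda_1}+\frac{\cos^2\theta}{\lambda_2},
 \qquad
 \Bigl|c-\frac{\sin\theta\cos\theta}{\lambda_1}\Bigr|\leq\frac{\sin\theta}{\lambda_2}.
 \label{eq:geometry}
\end{equation}
In particular, $\lambda_1\leq\mu\leq\lambda_2$.
\end{proposition}
\begin{pf}
We have $\A_\star\uu=\mathbf{0}$ and $\A_\star\A^{-1}\z=\z$ for $\z\perp\uu$. Thus $\A_\star$ and $\PP\A^{-1}\PP$ are inverse to each other on $\uu^\perp$. Cauchy interlacing gives $1/\mu\geq1/\lambda_2$. Write $\A^{-1}=\lambda_1^{-1}\vv\vv^T+\mathbf{B}$, where $\mathbf{0}\preceq\mathbf{B}\preceq\lambda_2^{-1}(\I-\vv\vv^T)$. The other two bounds on $1/\mu$ follow from $\norm{\PP\vv}=\sin\theta$. The bound on $c$ follows from $\PP\A^{-1}\uu=\lambda_1^{-1}\cos\theta\,\PP\vv+\PP\mathbf{B}\uu$ and $\norm{\mathbf{B}\uu}\leq\sin\theta/\lambda_2$.
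\end{pf}

A small $\lambda_1$ tends to align $\A^{-1}\bb$ with $\vv$, which keeps both parameters moderate.

\begin{remark}[Random right-hand sides]\label{rem:gauss}
Let $\bb$ be standard Gaussian and $\Sigma^2=\sum_{j\geq2}\lambda_j^{-2}$. Then $\tan\theta/\lambda_1=\norm{\y}/|\vv^T\bb|$. The numerator has mean at most $\Sigma$. The denominator is independent of it and is below $t$ with probability at most $t$. Hence, with probability at least $1-p$, the ratio is at most $\Sigma/p$, and \eqref{eq:geometry} gives $\max\{c,1/\mu\}\leq2\Sigma/p$. This bound does not involve $\lambda_1$.
\end{remark}

\subsection{The algorithm}

The adaptive rule of~\cite{Rusu} draws $i$ with probability $q_i/T$. We add a small residual term:
\begin{equation}
 p_i=\frac{n-2}{n-1}\cdot\frac{q_i}{T}+\frac1{n-1}\cdot\frac{r_i^2}{\norm{\rr}^2}.
 \label{eq:rule}
\end{equation}
The two distributions differ by at most $1/(n-1)$ in total variation. Algorithm~\ref{alg:scd} needs no spectral information, reads one column per iteration, and performs $O(n)$ operations per iteration. Other selection rules are obtained by changing line 4.

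\begin{algorithm}[ht]
\caption{SCD with corrected adaptive sampling}\label{alg:scd}
\begin{algorithmic}[1]
\Require $\A$, $\bb$, a nonzero optimally scaled $\x$, number of iterations $K$.
\State Set $\bm{\eta}\gets\A\x$ and $\omega\gets\bb^T\x$;
\For{$k=1,\dots,K$}
 \State Set $\rr\gets\bm{\eta}-\bb$ and $q_j\gets A_{jj}-\eta_j^2/\omega$ for all $j$; stop if $\rr=\mathbf{0}$;
 \State Draw $i$ from \eqref{eq:rule};
 \State Set $\alpha\gets-r_i/q_i$ (zero if $q_i=0$) and $\beta\gets1-\alpha\eta_i/\omega$;
 \State Set $\x\gets\beta\x+\alpha\e_i$, $\bm{\eta}\gets\beta\bm{\eta}+\alpha\A\e_i$ and $\omega\gets\omega-\alpha r_i$;
\EndFor
\State \textbf{return} $\x$.
\end{algorithmic}
\end{algorithm}

\section{Global convergence of the scaled method}

The proof of \eqref{eq:old} uses $\norm{\rr}^2\geq\lambda_1\Delta$ at every step. This inequality can be tight at an optimally scaled point even when $\mu\gg\lambda_1$. Such points, however, occupy only a narrow range of objective values, which a monotone method crosses once.

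\subsection{A pathwise inequality}

We integrate a level-dependent lower bound on the gradient, as in the Kurdyka--\L ojasiewicz approach to descent methods~\cite{BNPS}. For optimally scaled points, this yields an explicit convex potential.

\begin{proposition}[Pathwise inequality]\label{prop:path}
Let $\x^{(0)},\dots,\x^{(k)}$ be any optimally scaled points with $\Delta_0\geq\dots\geq\Delta_k$. Define $t_j=(\Delta_j-\Delta_{j+1})/\norm{\rr^{(j)}}^2$, with $t_j=\infty$ if $\rr^{(j)}=\mathbf{0}$. Then
\begin{equation}
 \Delta_k\leq(\Delta_0+\mu R^2)\,e^{2\pi c\mu}\prod_{j<k}\frac1{1+\mu t_j}.
 \label{eq:path}
\end{equation}
\end{proposition}
\begin{pf}
We may assume $\Delta_k>0$. Let $\x\neq\xs$ be optimally scaled. Since $\xs=\x-\A^{-1}\rr$ and $\x^T\rr=0$, we have $\rr^T\xs=-\Delta$. Therefore $\rr=-(\Delta/R)(\uu+\bm{\zeta})$ for some $\bm{\zeta}\perp\uu$. Substitution into $\Delta=\rr^T\A^{-1}\rr$ gives
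\begin{equation}
 w:=\frac{R^2}{\Delta}=\norm{\uu+\bm{\zeta}}_{\A^{-1}}^2,
 \qquad \norm{\rr}^2=\frac{\Delta^2}{R^2}\bigl(1+\norm{\bm{\zeta}}^2\bigr).
 \label{eq:w}
\end{equation}
Put $\bar w=\uu^T\A^{-1}\uu$ and fix any $\bar c>c$. Expanding the square and using \eqref{eq:parameters},
\begin{equation}
 -2\bar c\norm{\bm{\zeta}}\leq w-\bar w\leq2\bar c\norm{\bm{\zeta}}+\norm{\bm{\zeta}}^2/\mu.
 \label{eq:window}
\end{equation}
With $z_\pm=\max\{\pm z,0\}$, the function $W(z)=\bar w+2\bar cz+z_+^2/\mu$ is a $C^1$ bijection of $\R$ with positive derivative. Inequality \eqref{eq:window} says that $z=W^{-1}(w)$ satisfies $|z|\leq\norm{\bm{\zeta}}$. Hence
\begin{equation}
 1+z^2\leq R^2\norm{\rr}^2/\Delta^2.
 \label{eq:gradient}
\end{equation}

Define the potential
\[
 V(w)=(1+z_+^2)\exp(2\bar c\mu\arctan z),\qquad z=W^{-1}(w).
\]
Its logarithmic derivative with respect to $z$ is $(2z_++2\bar c\mu)/(1+z^2)=\mu W'(z)/(1+z^2)$. Consequently,
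\[
 V'(w)=\frac{\mu V(w)}{1+z^2}=\frac{\mu\exp(2\bar c\mu\arctan z)}{1+z_-^2}.
\]
The last expression increases with $z$, so $V$ is convex. Let $w_j,z_j$ correspond to $\x^{(j)}$. We have $w_{j+1}-w_j\geq R^2(\Delta_j-\Delta_{j+1})/\Delta_j^2$. Convexity and \eqref{eq:gradient} give
\[
 V(w_{j+1})\geq V(w_j)\Bigl(1+\mu\frac{w_{j+1}-w_j}{1+z_j^2}\Bigr)\geq V(w_j)(1+\mu t_j).
\]
For $w>0$ we have $z_+^2\leq\mu w$, and so $e^{-\pi\bar c\mu}\leq V(w)\leq e^{\pi\bar c\mu}(1+\mu w)$. It follows that
\[
 \prod_{j<k}(1+\mu t_j)\leq\frac{V(w_k)}{V(w_0)}\leq e^{2\pi\bar c\mu}\,\frac{\Delta_k+\mu R^2}{\Delta_k}.
\]
Use $\Delta_k\leq\Delta_0$ in the numerator and let $\bar c\downarrow c$.
\end{pf}

\subsection{Coordinate selection and expected convergence}

The selection rule enters \eqref{eq:path} only through the ratios $t_j$. This leads to the main result.

\begin{proposition}[Global convergence at the deflated rate]\label{prop:main}
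For every $\A$, $\bb$ and nonzero optimally scaled $\x^{(0)}$, the SCD iterates satisfy
\begin{equation}
 \E[\Delta_k]\leq(\Delta_0+\mu R^2)\,e^{2\pi c\mu}\,(1-\rho)^k,\qquad k\geq0,
 \label{eq:main}
\end{equation}
with the following values of $\rho$:
\begin{enumerate}
\item[i)] $\displaystyle\rho=\frac{n-2}{n-1}\cdot\frac{\mu}{\tr(\A)-\lambda_1}$ for the rule \eqref{eq:rule};
\item[ii)] $\displaystyle\rho=\frac{\mu}{\tr(\A)(1+\mu/\min_iA_{ii})}$ for the fixed probabilities $A_{ii}/\tr(\A)$;
\item[iii)] $\displaystyle\rho=\frac{\mu}{\tr(\A)-\lambda_1+\mu}$ for the greedy rule that maximizes the decrease in \eqref{eq:step}.
\end{enumerate}
Moreover, if every window of $L$ iterations contains all the indices, then the right-hand side of \eqref{eq:main} bounds $\Delta_{kL}$, with $\rho=\mu/(L\lambda_n+\mu)$.
\end{proposition}
\begin{pf}
By \eqref{eq:path} and successive conditioning, it suffices to show $\E[\mu t/(1+\mu t)]\geq\rho$ for one step from a point with $\rr\neq\mathbf{0}$. Let $\hat r_i=r_i/\norm{\rr}$. Indices with $q_i=0$ have $\hat r_i=0$ and are omitted from the sums. For the others, $t=\hat r_i^2/q_i$.

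For i), \eqref{eq:T} gives $T/(n-2)\geq\lambda_2\geq\mu$. Hence $p_i\geq\frac{n-2}{(n-1)T}(q_i+\mu\hat r_i^2)$, and
\[
 \sum_ip_i\frac{\mu\hat r_i^2}{q_i+\mu\hat r_i^2}\geq\frac{n-2}{n-1}\cdot\frac{\mu}{T}\geq\rho.
\]
For ii), use $q_i+\mu\hat r_i^2\leq A_{ii}+\mu$ in the same sum. For iii), $t=\max_i\hat r_i^2/q_i\geq1/T$.

For the last claim, consider $L$ consecutive steps $\mathbf{d}_1,\dots,\mathbf{d}_L$ starting from a point with residual $\rr$. Let $j(i)$ be a step that selects $i$. The $i$th residual entry vanishes after that step, so $r_i=-\sum_{j\leq j(i)}\e_i^T\A\mathbf{d}_j$. With $\rr_{[j]}=\sum_{i:\,j(i)\geq j}r_i\e_i$, we obtain
\[
 \norm{\rr}^2=-\sum_j\rr_{[j]}^T\A\mathbf{d}_j\leq\sqrt{L\lambda_n}\,\norm{\rr}\Bigl(\sum_j\norm{\mathbf{d}_j}_\A^2\Bigr)^{1/2}.
\]
By \eqref{eq:step}, the last sum is the total decrease of $\Delta$. Thus Proposition~\ref{prop:path} applies to the points $\x^{(jL)}$ with $t_j\geq1/(L\lambda_n)$.
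\end{pf}

Since $\Delta_0\leq\omega^\star$ and $\lambda_1R^2\leq\omega^\star$, we have $\E[\Delta_k]\leq\epsilon\omega^\star$ as soon as
\begin{equation}
 k\geq\frac\mu\rho\Bigl(2\pi c+\frac1\mu\ln\frac{2\mu}{\lambda_1\epsilon}\Bigr).
 \label{eq:count}
\end{equation}
Here $\mu/\rho\leq2\tr(\A)$ for rules i) and iii). Because $c\leq1/\lambda_1$ and $\mu^{-1}\ln(2\mu/\lambda_1)\leq1/\lambda_1$, this count is always $O(\tr(\A)\lambda_1^{-1}\ln(1/\epsilon))$ for $\epsilon\leq1/2$. In the setting of Remark~\ref{rem:gauss}, it grows only as $\ln(1/\lambda_1)$ when $\lambda_1\to0$ with the other eigenvalues fixed. In that regime it is also smaller than the $\lambda_1^{-1/2}$ bounds for accelerated CD.

\subsection{The effect of the residual term}

We next describe what can be proved for the uncorrected rule of~\cite{Rusu}. It reaches the rate $\mu$ near the solution, but it can stall before getting there.

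\begin{proposition}[The uncorrected adaptive rule]\label{prop:uncorrected}
Let $i$ be drawn with probability $q_i/T$, and let $\bar w=\uu^T\A^{-1}\uu$. Then the following hold:
\begin{enumerate}
\item[i)] $\E[\Delta_{k+1}\mid\x^{(k)}]\leq(1-\rho_k)\Delta_k$, where
\[
 \rho_k=\max\Bigl\{\frac{\lambda_1}{\tr(\A)-\lambda_2},\ \frac{\mu\,(1-\sqrt{\bar w\Delta_k}/R)^2}{\tr(\A)-\lambda_1}\Bigr\}.
\]
For each $\A$, the first term is the best one-step constant valid for all $\bb$ and $\x^{(k)}$.
\item[ii)] For every $\lambda_1\in(0,1/2)$ there is an instance with unit diagonal, $c=0$ and $\mu=1$, and a start for which $\E[\Delta_k]\geq(1-2\lambda_1/(n-2))^k\Delta_0$. From the same start, the rule \eqref{eq:rule} gives $\E[\Delta_k]\leq(1+2/\lambda_1)(1-1/(2n))^k\Delta_0$.
\end{enumerate}
\end{proposition}
\begin{pf}
The expected relative decrease is $a/T$, where $a=\norm{\rr}^2/\Delta$, $T=\tr(\A)-a'$ and $a'=\norm{\A\x}^2/\omega$. The numbers $a,a'$ are Rayleigh quotients of $\A$ at the orthogonal vectors $\A^{-1/2}\rr$ and $\A^{1/2}\x$. Hence $a\geq\lambda_1$, $a+a'\geq\lambda_1+\lambda_2$, and
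\[
 \frac aT\geq\frac{a}{\tr(\A)-\lambda_1-\lambda_2+a}\geq\frac{\lambda_1}{\tr(\A)-\lambda_2}.
\]
Equality holds if $\x\perp\vv$ is an eigenvector for $\lambda_2$ and $\bb=\lambda_2\x+\vv$. Next, the triangle inequality in \eqref{eq:w} gives $|\sqrt w-\sqrt{\bar w}|\leq\norm{\bm{\zeta}}/\sqrt\mu$. Therefore $a=(1+\norm{\bm{\zeta}}^2)/w\geq\mu(1-\sqrt{\bar w/w})^2$. This proves i).

For ii), let $\A$ be the identity except for $A_{12}=A_{21}=\lambda_1-1$. Take $\bb=\e_1+\e_2$ and $\x^{(0)}=\e_1$. Then $\xs=\bb/\lambda_1$, so $\theta=0$, $c=0$ and $\mu=\lambda_2=1$. At $\x^{(0)}$ only $r_2$ is nonzero, while $q_2\leq2\lambda_1$ and $T\geq n-2$. The iterate does not move until index $2$ is drawn, which gives the lower bound. The upper bound is \eqref{eq:main} with $R^2=2/\lambda_1^2$ and $\Delta_0=2/\lambda_1-1\geq1/\lambda_1$.
\end{pf}

\section{Lower bounds on every nondegenerate instance}

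In this section, we show that the delay and the rate in \eqref{eq:count} are both attained. We assume $A_{ii}=1$, which can be arranged by a diagonal change of variables that commutes with \eqref{eq:scd}. Then $\lambda_1\leq1$, $\lambda_2\leq n/(n-1)\leq3/2$, and $|(\A\z)_i|\leq\norm{\z}_\A$ for all $\z$. For uniform sampling, define
\[
 E_k=\sup_{\x^{(0)}}\frac{\E[\Delta_k]}{\omega^\star},\qquad K(\epsilon)=\min\{k:E_k\leq\epsilon\},
\]
where $\A$ and $\bb$ are fixed and the supremum is over nonzero optimally scaled starts.

\subsection{The plateau}

Starting from $\y$, the iterate has to turn through a constant angle before scaling becomes useful. Only coordinate steps can turn it, and their size is limited by the small decrease available along the way.

\begin{proposition}[A plateau for every selection rule]\label{prop:plateau}
Let $\ell=\tan\theta/\lambda_1$. Assume $\tan\theta\leq1/2$, $\lambda_2\ell\geq100$, and $\gamma_i(\y)\leq1/2$ for all $i$. Start SCD at $\x^{(0)}=\y$, with any indices $i_0,i_1,\dots$. If $\Delta_k<\Delta_0/4$, then
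\begin{equation}
 \sum_{j<k}\Bigl(v_{i_j}^2+\frac{y_{i_j}^2}{\norm{\y}^2}\Bigr)\geq\frac{\ell}{3000}.
 \label{eq:plateau}
\end{equation}
Thus cyclic and reshuffled orders need at least $\ell/6000$ sweeps. Under uniform sampling, $\mathbb{P}(\Delta_k\geq\Delta_0/4)\geq1/2$ for $k\leq n\ell/12000$.
\end{proposition}
\begin{pf}
Scale $\bb$ so that $\norm{\y}=1$. Then $\xs=X\vv+\y$ with $X=\cot\theta\geq2$, and $\bb=\vv/\ell+\A\y$. The start is optimally scaled, with $\omega_0=\y^T\A\y\geq\lambda_2$ and $\Delta_0=\lambda_1X^2$. Writing $\xi_j=\vv^T\x^{(j)}$ and expanding $\Delta_j=\norm{\x^{(j)}-\y-X\vv}_\A^2$ gives
\begin{equation}
 (\Delta_0-\Delta_j)+\norm{\x^{(j)}-\y}_\A^2=2\xi_j/\ell.
 \label{eq:budget}
\end{equation}
In particular, $\xi_j\geq0$. Let $N$ be the first index with $\xi_N>1$. For $j<N$ we have $\Delta_j\geq\lambda_1(X-\xi_j)^2\geq\Delta_0/4$, so $N\leq k$.

Put $\sigma=\sqrt{2/\ell}\leq\sqrt{\lambda_2}/7$, and let $j<N$. By \eqref{eq:budget}, $\norm{\x^{(j)}-\y}_\A\leq\sigma$ and $\Delta_0-\Delta_j\leq\sigma^2$. Hence $|\eta_i|\leq(2^{-1/2}+1/7)\sqrt{\omega_0}$ at $\x^{(j)}$. Since $\omega\geq\omega_0$, this gives $q_i\geq1/4$. Also $\rr^{(j)}=\A(\x^{(j)}-\y)-\vv/\ell$, so $|r_i^{(j)}|\leq\sigma+\sigma^2/2\leq5\sigma/4$. By \eqref{eq:step}, the step from $\x^{(j)}$ has $\A$-norm at most $5\sigma/2$. We deduce
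\[
 \sum_{j<N}\alpha_j^2\leq4(\Delta_0-\Delta_N)\leq4\sigma^2+25\sigma^2=\frac{58}\ell,
\]
and, for all $j\leq N$,
\[
 |\y^T\x^{(j)}-1|\leq\norm{\y}_{\A^{-1}}\norm{\x^{(j)}-\y}_\A\leq\frac{7\sigma}{2\sqrt{\lambda_2}}\leq\frac12.
\]
The slopes $\tau_j=\xi_j/\y^T\x^{(j)}$ therefore satisfy $\tau_0=0$, $\tau_N\geq2/3$, and $0\leq\tau_j\leq2$ for $j<N$. Since $\vv-\tau_j\y$ is orthogonal to $\x^{(j)}$,
\[
 (\tau_{j+1}-\tau_j)\,\y^T\x^{(j+1)}=(\vv-\tau_j\y)^T\x^{(j+1)}=\alpha_j(v_{i_j}-\tau_jy_{i_j}).
\]
Thus $(\tau_{j+1}-\tau_j)^2\leq20\alpha_j^2(v_{i_j}^2+y_{i_j}^2)$. The Cauchy--Schwarz inequality yields
\[
 \frac49\leq\tau_N^2\leq20\cdot\frac{58}\ell\sum_{j<N}(v_{i_j}^2+y_{i_j}^2),
\]
which implies \eqref{eq:plateau}. One sweep adds $2$ to this sum. A uniform index adds $2/n$ in expectation, so Markov's inequality gives the last claim.
\end{pf}

\subsection{Behavior near the solution}

Near $\xs$, the method behaves like ordinary CD applied to $\A_\star$. Let $\Q$ be the diagonal part of $\A_\star$, with entries $q_i^\star=1-\gamma_i(\xs)$.

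\begin{proposition}[The linear phase]\label{prop:local}
Assume $\gamma_i(\xs)\leq1/2$ for all $i$. Let $\nu$ be the smallest positive eigenvalue of $\Q^{-1}\A_\star$, and put $\chi=1-\nu/n$. Then $\mu\leq\nu\leq2\mu$, $\chi\geq1/2$, and the following hold:
\begin{enumerate}
\item[i)] $E_k\geq\chi^{4k}/(224k)^2$ for all $k\geq1$.
\item[ii)] If $\nu<1$, then
\[
 \Bigl(1-\frac\nu n\Bigr)^2\leq\liminf_{k\to\infty}E_k^{1/k}\leq\limsup_{k\to\infty}E_k^{1/k}\leq1-\frac{2\nu}{n(1+\nu)}.
\]
\end{enumerate}
\end{proposition}
\begin{pf}
The bounds $\mu\leq\nu\leq2\mu$ follow from $\I/2\preceq\Q\preceq\I$ and the min--max principle. The matrix $\Q^{-1}\A_\star$ has trace $n$ and $n-1$ positive eigenvalues, so $\nu\leq n/(n-1)\leq n/2$.

Scale $\bb$ so that $\omega^\star=1$, and define the seminorm $|\z|_\star=(\z^T\A_\star\z)^{1/2}$ and the linear map $\Pi_i\z=\z-\e_i(\A_\star\z)_i/q_i^\star$. At an optimally scaled point, $\A_\star\x=\rr+\Delta\bb$ and $|\x|_\star^2=\Delta(1-\Delta)$. The sine of the $\A$-angle between $\x$ and $\xs$ is $\sqrt\Delta$. This is also the $\A$-norm of the difference of the $\A$-orthogonal projectors onto the two lines, so $|q_i-q_i^\star|\leq\sqrt\Delta$.

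Suppose $\Delta\leq1/16$. Then $q_i\geq1/4$, $|r_i|\leq\sqrt\Delta$, and $|\beta-1|=|\alpha|\sqrt{\gamma_i/\omega}\leq4\sqrt\Delta$. We have
\[
 \x^+-\Pi_i\x=(\beta-1)\x+\Bigl(\frac{r_i}{q_i^\star}-\frac{r_i}{q_i}+\frac{\Delta b_i}{q_i^\star}\Bigr)\e_i .
\]
Since $|b_i|\leq1$ and $|\e_i|_\star\leq1$, it follows that
\begin{equation}
 |\x^+-\Pi_i\x|_\star\leq4\Delta+8\Delta+2\Delta=14\Delta.
 \label{eq:linearization}
\end{equation}

Choose $\bm{\phi}$ with $\A_\star\bm{\phi}=\nu\Q\bm{\phi}$ and $|\bm{\phi}|_\star=1$, and let $Y(\z)=\bm{\phi}^T\A_\star\z$. Then $|Y(\z)|\leq|\z|_\star$. Moreover, $Y(\Pi_i\z)=Y(\z)-\nu\phi_i(\A_\star\z)_i$, whose mean over $i$ is $\chi Y(\z)$. For $0<\sigma\leq1/4$, take
\[
 \x^{(0)}=(1-\sigma^2)\xs+\sigma\sqrt{1-\sigma^2}\,\bigl(\bm{\phi}-(\bb^T\bm{\phi})\xs\bigr).
\]
The vectors $\xs$ and $\bm{\phi}-(\bb^T\bm{\phi})\xs$ are $\A$-orthonormal. So $\x^{(0)}$ is optimally scaled, $\Delta_0=\sigma^2$ and $Y(\x^{(0)})\geq\sigma/2$. Iterating \eqref{eq:linearization} gives
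\begin{equation}
 \sqrt{\E[\Delta_k]}\geq\E[Y(\x^{(k)})]\geq\frac{\sigma\chi^k}2-14\sum_{j<k}\chi^{k-1-j}\,\E[\Delta_j].
 \label{eq:mean}
\end{equation}
The sum is at most $k\sigma^2$, and the choice $\sigma=\chi^k/(56k)$ proves i).

For ii), we use the Lyapunov function of Lu and Xiao~\cite{LX} modulo the line through $\xs$:
\[
 \cL(\z)=\min_{s\in\R}\norm{\z-s\xs}_\Q^2+|\z|_\star^2,\qquad |\z|_\star^2\leq\cL(\z)\leq(1+1/\nu)|\z|_\star^2.
\]
Direct expansion gives $\norm{\Pi_i\z}_\Q^2+|\Pi_i\z|_\star^2=\norm{\z}_\Q^2+|\z|_\star^2-2z_i(\A_\star\z)_i$. Apply this to $\z=\x-s\xs$ with the minimizing $s$, and use $\Pi_i\xs=\xs$. We obtain
\[
 \E[\cL(\Pi_i\x)]\leq\cL(\x)-\frac2n|\x|_\star^2\leq\chi_1\cL(\x),\qquad \chi_1=1-\frac{2\nu}{n(1+\nu)}.
\]
Since $\nu<1$, we have $1-1/n<\chi_1<\chi$. Fix $\chi_2\in(\chi_1,\chi)$. The function $\sqrt{\cL}$ is a seminorm, so \eqref{eq:linearization} and Minkowski's inequality give
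\[
 \sqrt{\E[\cL(\x^+)]}\leq\sqrt{\chi_1\cL(\x)}+14\sqrt{1+1/\nu}\,\Delta.
\]
Also $\Delta/2\leq\cL(\x)\leq(1+1/\nu)\Delta$ when $\Delta\leq1/16$. Hence there is $\bar\Delta>0$ such that $\E[\cL(\x^+)]\leq\chi_2\cL(\x)$ on the invariant region $\Delta\leq\bar\Delta$. For starts in this region,
\begin{equation}
 \E[\Delta_j]\leq2(1+1/\nu)\,\chi_2^j\,\Delta_0.
 \label{eq:localrate}
\end{equation}
Inserting \eqref{eq:localrate} into \eqref{eq:mean}, with $\sigma$ small and fixed, gives $\sqrt{\E[\Delta_k]}\geq\sigma\chi^k/4$ for all $k$. This is the lower bound.

From an arbitrary start, each iteration selects a largest residual entry with probability at least $1/n$, and then multiplies $\Delta$ by at most $1-\lambda_1/n$. The entrance time $N$ into the region is thus stochastically dominated by a sum of a fixed number of independent geometric variables with parameter $1/n$. As $\chi_2>1-1/n$, $\E[\chi_2^{-N}]$ is bounded uniformly in the start. Using \eqref{eq:localrate} on $\{N\leq k\}$ and $\Delta_k\leq1$ otherwise, $\E[\Delta_k]\leq2(1+1/\nu)\E[\chi_2^{k-N}]=O(\chi_2^k)$. Let $\chi_2\downarrow\chi_1$.
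\end{pf}

Part ii) identifies the asymptotic factor as $1-(2+O(\nu))\nu/n$. Its upper bound is the factor of~\cite{LX} for ordinary CD, with $\lambda_1$ replaced by $\nu\geq\lambda_1$.

\subsection{The iteration complexity}

We now combine the two lower bounds with Proposition~\ref{prop:main}.

\begin{proposition}[Complexity of each instance]\label{prop:exact}
Let $\A$ have unit diagonal. Assume that, for all $i$, $\gamma_i(\xs)\leq1/2$ and, if $\y\neq\mathbf{0}$, $\gamma_i(\y)\leq1/2$. Then, for $0<\epsilon\leq(\lambda_1/(224n))^4$,
\[
 \frac{n}{25000}\Bigl(c+\frac1\mu\ln\frac1\epsilon\Bigr)\leq K(\epsilon)\leq16\,n\Bigl(c+\frac1\mu\ln\frac1\epsilon\Bigr).
\]
\end{proposition}
\begin{pf}
For uniform sampling, $\mu/\rho=n(1+\mu)\leq5n/2$. Since $2\mu/\lambda_1\leq1/\epsilon$, the upper bound follows from \eqref{eq:count}.

Write $K=K(\epsilon)\geq1$ and $m=\mu K/n$. We have $\chi\geq e^{-2\nu/n}\geq e^{-4\mu/n}$ and $K\leq e^mn/\lambda_1$. Proposition~\ref{prop:local} gives
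\[
 \epsilon\geq E_K\geq e^{-18m}\Bigl(\frac{\lambda_1}{224n}\Bigr)^2\geq e^{-18m}\sqrt\epsilon.
\]
Hence $K\geq n\ln(1/\epsilon)/(36\mu)$, which suffices if $c\mu<101$.

If $c\mu\geq101$, then \eqref{eq:geometry} gives $\sin\theta\cos\theta/\lambda_1\geq c-1/\mu\geq100/\mu$. The two lower bounds on $1/\mu$ in \eqref{eq:geometry} now yield $\tan\theta\leq1/100$ and $\lambda_2\ell\geq100$, and we also have $\ell\geq c/2$. So Proposition~\ref{prop:plateau} applies. Its start has $\Delta_0=\lambda_1R^2\cos^2\theta$, whereas $\omega^\star\leq nR^2$. For $k\leq nc/24000$, therefore, $E_k\geq\Delta_0/(8\omega^\star)\geq\lambda_1/(10n)>\epsilon$. Thus $K\geq nc/24000$, and the two lower bounds together prove the claim.
\end{pf}

The hypothesis says that no coordinate axis is within $45^\circ$ of $\xs$ or $\y$ in the $\A$-inner product. Some such condition is needed: if $\xs=\e_i$, then SCD terminates at the first selection of $i$, however small $\mu$ is. The delay can dominate even at high accuracy. For example, if $\lambda_1\ll\lambda_2$ and $\sin^2\theta=\lambda_1/\lambda_2$, then $1/\mu$ is of order $1/\lambda_2$ and $c$ is of order $1/\sqrt{\lambda_1\lambda_2}$.

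\section{Scaled block coordinate descent}

The block method of~\cite{Rusu} draws an index set $\cS$ and minimizes $f$ over the span of $\x^{(k)}$ and the columns of $\mathbf{U}_\cS=[\e_i]_{i\in\cS}$. Let the sets be independent and identically distributed, and assume $\M=\E[\mathbf{U}_\cS\A_{\cS,\cS}^{-1}\mathbf{U}_\cS^T]\succ\mathbf{0}$. Put $\tilde\A=\M^{1/2}\A\M^{1/2}$ and $\tilde\bb=\M^{1/2}\bb$. The state-independent factor obtained in~\cite{Rusu} is $1-\lambda_1(\tilde\A)$, the factor of the ordinary block method~\cite{GR}. The pathwise inequality improves it in the same way as before.

\begin{proposition}[Convergence of scaled block updates]\label{prop:block}
The following hold:
\begin{enumerate}
\item[i)] Let $\tilde R,\tilde\mu,\tilde c$ be the parameters \eqref{eq:parameters} of $(\tilde\A,\tilde\bb)$, and let $p$ be the smallest positive probability of a block. Then
\[
 \E[\Delta_k]\leq(\Delta_0+\tilde\mu\tilde R^2)\,e^{2\pi\tilde c\tilde\mu}\Bigl(1-\frac{\tilde\mu}{1+\tilde\mu/p}\Bigr)^k.
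\]
\item[ii)] If $\A$ has unit diagonal and $\cS$ is a uniformly random set of size $d$, then \eqref{eq:main} holds with $\rho=\mu/(n(1+\mu))$ and with the exponent $dk$ in place of $k$.
\end{enumerate}
\end{proposition}
\begin{pf}
The substitution $\x=\M^{1/2}\tilde\x$ preserves $\Delta$ and optimal scaling, and turns the squared residual norm into $\rr^T\M\rr$. The scaled step is at least as good as the ordinary block step. In the new variables, therefore, $t\geq t':=\rr_\cS^T\A_{\cS,\cS}^{-1}\rr_\cS/\rr^T\M\rr$. We have $\E[t']=1$, and hence $t'\leq1/p$. It follows that $\E[\tilde\mu t/(1+\tilde\mu t)]\geq\tilde\mu/(1+\tilde\mu/p)$, and Proposition~\ref{prop:path} gives i).

For ii), we compare a block with successive single steps; an analogous bound for unscaled blocks appears in~\cite{LR}. Generate $\cS$ by drawing $d$ independent uniform indices and completing them at random to a set of size $d$. The $d$ successive SCD iterates for these indices lie in the search space of the block step. Inserting them between $\x^{(k)}$ and $\x^{(k+1)}$ gives a monotone sequence of optimally scaled points. In \eqref{eq:path}, each inserted step contributes a factor with conditional mean at most $1-\rho$, and the other factors are at most one.
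\end{pf}

\section{Constrained and nonquadratic problems}

The argument has a counterpart that uses only convexity. Consider $F(\x)=f(\x)+\psi(\x)$, where $f$ is now any differentiable convex function with
\[
 f(\x+t\e_i)\leq f(\x)+t\,\partial_if(\x)+t^2/2\quad\text{for all }\x,t,i,
\]
and $\psi(\x)=\sum_i\psi_i(x_i)$, with $\psi_i(t)=\sup_{s\in J_i}st$ for nonempty closed intervals $J_i$. This covers $\psi=0$, weighted $\ell_1$ penalties and nonnegativity constraints. Assume that $F$ has bounded level sets and a minimizer $\xs\neq\mathbf{0}$. Define $R,\uu,\PP$ from $\xs$ as before, and let $\delta(\x)=F(\x)-F(\xs)$.

We call $\x$ optimally scaled if $F(\x)=\min_{\beta\geq0}F(\beta\x)$, and we now allow the start $\x^{(0)}=\mathbf{0}$. A scaled step draws $i$ uniformly and moves to any optimally scaled point that is at least as good as the proximal coordinate step with unit step size. One may minimize jointly over $\alpha$ and $\beta\geq0$, or take the proximal step and then rescale. For quadratic $f$, the rescaling factor is $(\bb^T\x-\psi(\x))_+/\x^T\A\x$. The update \eqref{eq:scd} with a unit diagonal is a special case. Let $N(\epsilon)$ be the first $k$ with $\delta(\x^{(k)})\leq\epsilon$.

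\subsection{An area bound}

\begin{proposition}[Area bound]\label{prop:area}
Let $\x^{(0)}$ be optimally scaled. Let $h\geq\sqrt{2\delta(\x^{(0)})}$ be such that $\norm{\PP\x}\leq h$ whenever $F(\x)\leq F(\x^{(0)})$. Then
\[
 \E[N(\epsilon)]\leq n+68\,\frac{nRh}{\epsilon}.
\]
\end{proposition}
\begin{pf}
Let $\x$ be optimally scaled, so that $\nabla f(\x)^T\x+\psi(\x)=0$. Let $s_i$ be the projection of $x_i-\partial_if(\x)$ onto $J_i$, and put $\G=\nabla f(\x)+\mathbf{s}$. The proximal step is $\x-G_i\e_i$, and $\psi_i(x_i-G_i)=s_i(x_i-G_i)$. By smoothness, this step decreases $F$ by at least
\[
 D_i=G_i^2/2+\psi_i(x_i)-s_ix_i\geq G_i^2/2.
\]
Define $g\geq0$ by $g^2=2\sum_iD_i=\norm{\G}^2-2\G^T\x$. Then $\norm{\G}\leq g$ and $-\G^T\x\leq g^2/2$. Convexity and $\psi(\z)\geq\mathbf{s}^T\z$ give
\begin{equation}
 F(\z)\geq f(\x)+\nabla f(\x)^T(\z-\x)+\mathbf{s}^T\z=F(\x)+\G^T\z\quad\text{for all }\z.
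 \label{eq:model}
\end{equation}
Put $a=-\G^T\uu$ and $\xi=\uu^T\x$. Taking $\z=\xs$ in \eqref{eq:model}, and decomposing $\x=\xi\uu+\PP\x$ in $\G^T\x$, we obtain
\begin{equation}
 \delta(\x)/R\leq a\leq g,\qquad a\xi\leq g^2/2+g\norm{\PP\x}.
 \label{eq:axi}
\end{equation}

An iteration with $g>h$ has expected decrease at least $g^2/(2n)\geq\delta(\x^{(0)})/n$. The expected number of such iterations is at most $n$. Let $a_j=2^j\epsilon/R$. By \eqref{eq:axi}, every other iteration before $N(\epsilon)$ belongs to a class
\[
 a_j\leq a<2a_j,\qquad a_l\leq g<2a_l,\qquad g\leq h,
\]
with $0\leq j\leq l$. For two iterates $\x,\x'$ in the same class, \eqref{eq:model} and \eqref{eq:axi} give
\[
 F(\x)-F(\x')\leq-\G^T\x'\leq\frac a{a'}\,a'\xi'+gh\leq3g'h+gh\leq8a_lh.
\]
Assign the value $\min\{D_i,a_l^2/2\}$ to each iteration in this class, where $i$ is the selected index. By monotonicity, these values sum to at most $8a_lh+a_l^2/2\leq17a_lh/2$, the second term accounting for the last visit. Each value has conditional mean at least $n^{-1}\min\{\sum_iD_i,a_l^2/2\}=a_l^2/(2n)$. The expected size of the class is therefore at most $17nh/a_l$. Summing over the classes, with $\sum_{l\geq0}(l+1)2^{-l}=4$, proves the claim.
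\end{pf}

From the origin, the bound for ordinary proximal CD is $O(n(R^2+\delta(\mathbf{0}))/\epsilon)$~\cite{LX}. Proposition~\ref{prop:area} replaces one factor $R$ by the width $h$ of the level set around the line through $\xs$. It is the stronger bound when $h\ll R$.

\subsection{Consequences under quadratic growth}

Suppose that $\delta(\x)\geq\frac12\norm{\x-\xs}_\A^2$ for all $\x$, where $\A\succ\mathbf{0}$ and $\tr(\A)\leq n$. This holds, for every $\bb$ and every $\psi$ as above, when $f$ is the quadratic \eqref{eq:problem} with unit diagonal. Define $\mu$ by \eqref{eq:parameters}, using the minimizer of $F$.

\begin{proposition}[The geometric mean of the two smallest eigenvalues]\label{prop:growth}
Let $\bar\delta=\delta(\mathbf{0})$ and $0<\epsilon\leq1/2$. There is an absolute constant $C$ such that, from every optimally scaled start,
\[
 \E[N(\epsilon\bar\delta)]\leq Cn\min\Bigl\{\frac1{\sqrt{\lambda_1\lambda_2\epsilon}},\ \frac1{\sqrt{\lambda_1\mu}}+\frac1\mu\ln\frac1\epsilon\Bigr\}.
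\]
Conversely, let $\A$ have unit diagonal, $\lambda_2\leq1/2$, and $\lambda_1/\lambda_2\leq\epsilon\leq1/400$. Then there are $\bb$ and $\x^{(0)}$ for which SCD on \eqref{eq:problem} has $\E[N(\epsilon\bar\delta)]\geq n/(C\sqrt{\lambda_1\lambda_2\epsilon})$.
\end{proposition}
\begin{pf}
We have $\lambda_1\leq\mu\leq\lambda_2\leq3/2$, $\lambda_1R^2\leq\norm{\xs}_\A^2\leq2\bar\delta$, and $\delta(\x^{(0)})\leq\bar\delta$. Let $\delta_m=2^{-m}\bar\delta$. For each $m\geq0$ with $2^{-m}>\epsilon$, stage $m$ consists of the iterations with $\delta_m/2<\delta(\x)\leq\delta_m$. We bound the expected length of each stage, conditionally on the past.

The number $R\norm{\PP\x}$ is the area of the parallelogram spanned by $\xs$ and $\x-\xs$. The map $\A^{1/2}$ multiplies areas by at least $\sqrt{\lambda_1\lambda_2}$. Thus $\delta(\x)\leq\delta_m$ implies
\[
 R\norm{\PP\x}\leq\frac{\norm{\xs}_\A\norm{\x-\xs}_\A}{\sqrt{\lambda_1\lambda_2}}\leq2\sqrt{\frac{\bar\delta\delta_m}{\lambda_1\lambda_2}}.
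\]
Also $R\sqrt{2\delta_m}\leq2\sqrt{\bar\delta\delta_m/\lambda_1}$. Hence Proposition~\ref{prop:area} applies with $Rh=3\sqrt{\bar\delta\delta_m/(\lambda_1\lambda_2)}$, and stage $m$ has expected length $O(n2^{m/2}/\sqrt{\lambda_1\lambda_2})$. Summation gives the first bound.

For the second, note that $\norm{\PP\x}=\norm{\PP(\x-\xs)}\leq\sqrt{2\delta(\x)/\mu}$. We may thus take $h=\sqrt{3\delta_m/\mu}$, and stage $m$ has expected length $n+O(nR/\sqrt{\mu\delta_m})$. Over the stages with $\delta_m>\lambda_1R^2/8$, the second terms sum to $O(n/\sqrt{\lambda_1\mu})$. In the remaining stages, $\norm{\x-\xs}\leq R/2$ and so $\xi\geq R/2$. Then \eqref{eq:axi} gives $\delta/2\leq g^2/2+g\sqrt{2\delta/\mu}$, which implies $g^2\geq\mu\delta/32$. Every iteration in such a stage has expected decrease at least $\mu\delta_m/(128n)$, so the stage has expected length at most $128n/\mu$. There are $O(\ln(1/\epsilon))$ stages in all, which proves the second bound.

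For the converse, let $\y$ be a unit eigenvector for $\lambda_2$, and choose $\bb$ so that $\xs=X\vv+\y$ with $X=4\sqrt{\epsilon\lambda_2/\lambda_1}\geq4$. Then $\gamma_i(\y)=\lambda_2y_i^2\leq1/2$, $\ell=1/(4\sqrt{\lambda_1\lambda_2\epsilon})$, and $\lambda_2\ell\geq1/(4\epsilon)\geq100$. For the start $\y$, we have $\Delta_0/4=4\epsilon\lambda_2>\epsilon\lambda_2(1+16\epsilon)=\epsilon\omega^\star$. Proposition~\ref{prop:plateau} gives $\E[N(\epsilon\bar\delta)]\geq n\ell/24000$.
\end{pf}

The first bound makes no assumption on the right-hand side. At a fixed relative accuracy, it improves the count $O(n/\lambda_1)$ given by \eqref{eq:old} by the factor $\sqrt{\lambda_2/\lambda_1}$. When $\lambda_2$ is of order one, this is the order attained by accelerated CD, here with monotone steps and without knowledge of $\lambda_1$.

\section{Conclusions}

Two numbers describe the cost of scaled coordinate descent on a quadratic: the rate $\mu=\norm{\PP\A^{-1}\PP}^{-1}$ and the delay $c=\norm{\PP\A^{-1}\uu}$. One pathwise inequality gives global bounds in these terms for randomized, greedy, cyclic and block selection. For uniform sampling at high accuracy, the bound is optimal up to absolute constants on every nondegenerate instance. The same mechanism gives an area bound for convex problems with positively homogeneous penalties or sign constraints. The lower bounds also mark the limit of the method. Since $\mu\leq\lambda_2$, scaling removes at most one small eigenvalue from the asymptotic rate, and momentum remains preferable at high accuracy when $\lambda_2$ is comparable to a small $\lambda_1$.

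\end{document}
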